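# A Short Proof That the Quadratic Minimum Spanning Tree Problem Is NP-Hard

Claude

*Autonomous unpublished manuscript*

This article gives a short proof of the theorem of Assad and Xu that the Hamiltonian path problem reduces to the adjacent-only quadratic minimum spanning tree problem. Their transformation is retained, but its analysis by degree sequences and convex minimization is replaced with a single count. When a tree on $n \ge 2$ vertices is hung from a leaf, exactly $n-2$ pairs of edges are parent and child, and any other adjacent pair marks a branching.

## 1. INTRODUCTION

Consider a connected simple graph $G$ with $n$ vertices and edges $e_1, \ldots, e_m$. Each edge $e_i$ has a direct cost $b_i$, and each ordered pair of distinct edges $(e_i, e_j)$ has an *intercost* $a_{ij}$. All costs are integers. The quadratic minimum spanning tree problem of Assad and Xu [1] is

$$\text{(QMST)} \qquad \min\Bigg\{ z(T) = \sum_{\substack{e_i, e_j \in T \\ i \ne j}} a_{ij} + \sum_{e_i \in T} b_i \;\Bigg|\; T \text{ is a spanning tree of } G \Bigg\}. \tag{1}$$

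Two distinct edges are *adjacent* if they share a vertex. In the *adjacent-only* problem (AQMST), only adjacent edges may have a nonzero intercost. The decision version of either problem asks whether some spanning tree has $z(T) \le K$, for a given integer $K$.

The main complexity result of Assad and Xu [1, Theorem 1] is a polynomial transformation from the Hamiltonian path problem to the AQMST. Ćustić, Zhang, and Punnen [3] later proved NP-hardness by a reduction from 3-SAT. Another proof can be read off from the work of Bai et al. [2] on properly colored forests.

The extremal fact behind the proof in [1] is also known in chemical graph theory: among trees of a given order, the path minimizes the sum of the squared degrees (see Gutman and Das [6]). Rooting a tree at a leaf is a standard device, which Goubko and Réti [5] use in related extremal problems.

Neither the transformation nor the extremal fact used here is new. What this article offers is the direct count that verifies both. The count is elementary enough that it may be folklore, although I have not seen it applied to this theorem.

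Section 2 gives the proof, and Section 3 compares it with the earlier arguments.

## 2. COMPLEXITY OF THE ADJACENT-ONLY PROBLEM

A Hamiltonian path of $G$ is a spanning tree that is a path. In deciding whether one exists, we may assume that $G$ is connected and $n \ge 2$. Indeed, a disconnected input can be replaced by the star $K_{1,3}$, and a single vertex by a single edge, without changing the answer.

THEOREM 1 (Assad and Xu): The Hamiltonian path problem reduces in polynomial time to the decision version of the AQMST. Specifically, let $G$ be a connected graph with $n \ge 2$ vertices. Put $b_i = 0$ for all $i$, and put $a_{ij} = 1$ for adjacent edges and $a_{ij} = 0$ otherwise. Then every spanning tree $T$ has $z(T) \ge 2(n-2)$, with equality if and only if $T$ is a Hamiltonian path.

PROOF: The cost $z(T)$ is twice the number of unordered pairs of adjacent edges in $T$. Hang $T$ from a leaf, so that every vertex except this root has exactly one edge going up. Two adjacent edges are then either *parent and child* (from their common vertex, the parent goes up and the child goes down) or *siblings* (both go down). Each of the $n-1$ edges has exactly one parent, except for the single edge at the root. Hence

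$$z(T) = 2(n-2) + 2s, \tag{2}$$

where $s$ is the number of sibling pairs. Now $s = 0$ says that no vertex has two edges going down, that is, that $T$ is a path.

Thus $G$ has a Hamiltonian path if and only if some spanning tree costs at most $K = 2(n-2)$. The costs can be written down in $O(m^2)$ steps. ∎

COROLLARY 2: The decision versions of the AQMST and the QMST are strongly NP-complete, even on simple graphs with zero direct costs, intercost 1 for every adjacent pair, and intercost 0 for every other pair.

PROOF: A spanning tree is a certificate whose cost can be computed in polynomial time, so both problems are in NP. Deciding whether a simple undirected graph has a Hamiltonian path is NP-complete [4]. Theorem 1 reduces this question to instances of the stated form, in which no cost or threshold exceeds $2n$. ∎

## 3. COMPARISON WITH EARLIER PROOFS

The proof of Theorem 1 uses three textbook properties of a tree on $n \ge 2$ vertices. It has a leaf, it has $n-1$ edges, and each vertex has a unique path to the root. Table 1 lists what the other proofs require.

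**Table 1.** Proofs that the AQMST is NP-hard on simple graphs.

| Proof | Source problem | Graph used | Verification |
|---|---|---|---|
| [1, Theorem 1] | Hamiltonian path | The input graph | Degree formula, degree sum, convex minimization and its equality case |
| [3, Theorem 3] | 3-SAT | A hub and a three-vertex gadget for each clause | Conversion between trees and truth assignments in both directions |
| From [2, Theorem 3.3] | Maximum linear forest | Two colored copies of the input and $n$ connecting vertices | Lifting a two-coloring in one direction, contraction in the other |
| Section 2 | Hamiltonian path | The input graph | Every edge but one has one parent |

### Arguments Based on Degrees

Assad and Xu first express the cost as $\sum_v d_v(d_v-1)$, where $d_v$ is the degree of $v$ in $T$. They set aside two leaves and determine the sum of the other degrees. They then minimize a strictly convex function subject to that sum and identify the unique minimizer with a path.

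Their convexity step can be shortened by using $(d_v-1)(d_v-2) \ge 0$. Even then, one must pass to degrees, apply the degree-sum formula, and rearrange the result. Equation (2) needs none of these steps. The threshold and the excess over it each count one kind of pair, so the bound and its equality case are obtained together. The instance, threshold, and equality case are all those of [1], so nothing is lost.

### Arguments Based on Conflicts

The reduction in [3] builds a new graph and penalizes pairs of edges that represent complementary literals. To obtain a transformation from the Hamiltonian path problem in this way, one must also encode that problem in 3-SAT.

An edge-colored graph, as studied in [2], becomes an AQMST instance when adjacent edges of the same color are penalized. Bai et al. observe that degree bounds can be enforced by replacing each edge with parallel copies of different colors. With two colors, this gives a very short reduction from the Hamiltonian path problem, but only to multigraphs. Their construction for simple graphs is the larger one in Table 1.

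The proof in Section 2 builds no auxiliary graph, so there are no solutions to translate. It also covers the uniform cost structure of Corollary 2, which these constructions do not. They have a different advantage, in that they show it is hard to decide whether a tree of cost zero exists. That statement is not part of the theorem of Assad and Xu and is not claimed here.

## 4. CONCLUSION

With zero direct costs and unit intercosts on adjacent edges alone, every spanning tree hung from a leaf pays the same amount for its parent and child pairs. It pays more exactly when it branches. This observation suffices to reduce the Hamiltonian path problem to the AQMST, and hence to show that the QMST is NP-hard.

## REFERENCES

[1] Assad, A., and Xu, W., "The Quadratic Minimum Spanning Tree Problem," *Naval Research Logistics*, **39**, 399–417 (1992).

[2] Bai, Y., Bérczi, K., Csáji, G., and Schwarcz, T., "Approximating Maximum-Size Properly Colored Forests," arXiv:2402.00834 (2024).

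[3] Ćustić, A., Zhang, R., and Punnen, A.P., "The Quadratic Minimum Spanning Tree Problem and Its Variations," arXiv:1603.04451 (2016).

[4] Garey, M.R., and Johnson, D.S., *Computers and Intractability: A Guide to the Theory of NP-Completeness*, W.H. Freeman, San Francisco, 1979.

[5] Goubko, M., and Réti, T., "Minimizing Degree-Based Topological Indices for Trees with Given Number of Pendent Vertices + Erratum," arXiv:1405.1293 (2014).

[6] Gutman, I., and Das, K.C., "The First Zagreb Index 30 Years After," *MATCH Communications in Mathematical and in Computer Chemistry*, **50**, 83–92 (2004).
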